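# Random Switching Can Replace White Noise: Finite-time Identification of Generic Switched Linear Systems under Delayed Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the identification of a switched linear system, with no control input, from one trajectory of states and modes when an adversary chooses the disturbance. The switching is i.i.d. or Markov, with unknown positive transition probabilities. The adversary sees the past with a delay of $d$ steps, and its disturbance is at most a fixed multiple of one plus the recent size of the state. No stability is assumed. For every $d$ we give an algebraic condition on the modes and prove a dichotomy. If the condition holds, a closed-form estimator reaches accuracy $\epsilon$ with probability $1-\delta$ from $O(\epsilon^{-2}\log(1/\delta))$ samples whenever the disturbance does not fade, and this order is optimal. If it fails, an adversary with enough gain makes distinct systems produce the same non-fading trajectory. The condition fails for every system when $d=0$, and holds for almost every system with at least two modes when $d\ge1$. After a Gaussian perturbation of fixed size, a norm-bounded system has, with high probability, sample complexity polynomial in the dimension. Our bound involves a switching gramian, which we show is unavoidable for contractive modes under i.i.d. switching.

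**Keywords:** Switched linear systems, Identification, Adversarial disturbances, Sample complexity

## 1. INTRODUCTION

Finite-time guarantees for identifying a linear system without inputs, such as those in [2, 3], ask two things of the noise. It must be unpredictable, so that its effect on least squares (LS) averages out. It must also excite every direction of the state space. Offsets, periodic loads, unmodeled dynamics and attacks can violate both requirements. For a time-invariant system nothing can be done about this, because any trajectory is explained by any matrix together with a suitable disturbance.

The theory for switched linear systems has inherited these requirements. Musavi and Dullerud [1] study LS under i.i.d. and Markov switching, assuming white Gaussian noise and marginal mean square stability. They seek a bound in terms of the dimension, the trajectory length, a gramian and the switching law. The guarantees in [4–7], and the recent nonlinear result in [8], also use independent or martingale difference noise and a stability assumption. The set-membership method of [9] allows unstable modes, but needs i.i.d. noise in a known set.

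Less structured noise has been treated in other settings. Adversarial disturbances are handled in [10, 11] by injecting random inputs into a marginally stable or stabilized time-invariant system. The results of [12] allow attacks that are sparse in time, on top of zero-mean noise. Instrumental variables remove the bias due to colored noise in parameter-varying input-output models [13].

In [1], the randomness of the switching serves to guarantee that each mode is visited often. We show that, for most systems, it can take over both roles of the noise. We assume that states and modes are observed and that all transition probabilities are positive. The disturbance may be chosen adaptively at every step, subject to a delay $d$ and a gain bound. Our results are as follows.

- **Classification (Theorem 2).** For every $d$, we determine exactly which systems, stable or not, can be identified against non-fading disturbances of every gain. These systems are identified at the optimal rate $T^{-1/2}$, where $T$ is the trajectory length. One step of delay changes the answer from no system to almost every system.
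- **Polynomial complexity (Theorem 3).** After a Gaussian perturbation of fixed size, a norm-bounded system needs, with high probability, a number of samples polynomial in the dimension. This holds against all such adversaries with $d\ge1$.
- **The gramian (Theorems 1 and 4).** The error is controlled by a gramian built from the differences between the modes. For contractive modes and i.i.d. switching, the dependence on this gramian and on the dimension is optimal up to logarithms on a family of well-excited instances.

To our knowledge, these are the first guarantees for switched systems that need no input, no stability and no probabilistic model of the disturbance.

Several ingredients are borrowed. The estimator has the form of the moment method in [11], with functions of the switching in place of injected inputs. Using a randomized assignment as an instrument is standard in causal inference [14], and switching among regulators is a classical route to closed-loop identifiability [15]. The normalizing signal comes from robust adaptive control [16]. Theorem 3 uses a quantitative version of dimension expansion [17].

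Section 2 sets up the problem, Section 3 contains the results, and Section 4 gives two examples. All proofs are in the Appendix.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and the operator norm, and $Z^\dagger$ for the pseudo-inverse. For $U\succeq0$, the eigenvalues are $\lambda_1(U)\ge\dots\ge\lambda_n(U)=\lambda_{\min}(U)$. The condition number is $\kappa(U)=\lambda_1(U)/\lambda_n(U)$, taken to be infinite if $U$ is singular. A family of matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^n$. All projections are orthogonal. For $\delta\in(0,1)$ we put $\Lambda=\log(en/\delta)$.

### 2.2. Problem Statement

Consider the system

$$x_{t+1}=A_{\phi_t}x_t+w_t,\qquad x_0=0,\tag{1}$$

with $x_t\in\mathbb R^n$, $\phi_t\in\mathcal M=\{1,\dots,L\}$ and $L\ge2$. Let $M\ge1$ be a bound on $\max_l|A_l|$.

The filtration $\mathcal F_t$ represents everything that is decided before $\phi_t$ is drawn, so $\phi_t$ is $\mathcal F_{t+1}$-measurable. We set $\mathcal F_t=\mathcal F_0$ for $t<0$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Throughout, we assume

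$$p_t(l):=\mathbb P[\phi_t=l\mid\mathcal F_t]\ge\underline p>0\qquad(t\ge1,\ l\in\mathcal M).\tag{2}$$

The recent size of the state is measured by $s_t\ge1$, where

$$s_t^2=1+\sum_{r=0}^t2^{r-t}|x_r|^2.\tag{3}$$

**Definition 1:** The disturbance is *$(d,K)$-admissible* if, for every $t$, $w_t$ is $\mathcal F_{t-d}$-measurable and $|w_t|\le Ks_t$. We call $d$ the delay and $K>0$ the gain.

Thus $w_t$ may depend in any way on the system, on $x_0,\dots,x_{t-d}$, on the modes that produced these states, and on private randomness. Every bounded sequence independent of the switching is admissible for all $d$. Delayed unmodeled feedback of linear growth is also allowed, even if it destabilizes the system. From now on the disturbance is $(d,K)$-admissible.

A trajectory that stays at the origin carries no information. We therefore use the observable effective sample size

$$N_T=\sum_{t=1}^T\min\{1,|x_t|^2\}.\tag{4}$$

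Given $x_0,\dots,x_{T+1}$ and $\phi_0,\dots,\phi_T$, we ask for which systems the error

$$\mathrm{err}(T)=\max_l|\hat A_l(T)-A_l|$$

can be made small against all admissible disturbances, and how large $N_T$ must be.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L,\underline p,d,K,M$ and may change from line to line. In particular, they do not depend on $n$, $T$ or $\delta$.

## 3. ANALYSIS

Let $\bar A=\frac1L\sum_lA_l$ and $D_l=A_l-\bar A$.

**Definition 2:** The *switching gramian* is

$$\Gamma_d=\sum_{j=0}^{d-1}\sum_{i\in\mathcal M}\bar A^jD_iD_i^\top(\bar A^j)^\top,\qquad\Gamma_0=0.\tag{5}$$

The system satisfies *condition* $(\mathrm C_d)$ if $\Gamma_d\succ0$ and the family $\mathcal B_d=\{\bar A^jD_i:0\le j\le d,\ i\in\mathcal M\}$ is irreducible.

The condition does not involve the switching law. Its first part says that the switching moves the state in every direction before the adversary can react. Its second part says that the adversary cannot confine the state to a subspace.

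We now define the estimator for $d\ge1$. Let $\hat p_t>0$ be estimates of $p_t(\phi_t)$, which may depend on all the data, and let

$$\beta_T=\max_{1\le t\le T}\big|p_t(\phi_t)/\hat p_t-1\big|.$$

For $l,i\in\mathcal M$ and $1\le j\le d$, set

$$\omega_t^{lij}=\frac{\mathbb 1\{\phi_{t+j}=l\}\,\big(\mathbb 1\{\phi_t=i\}-1/L\big)}{L^{j-1}\,\hat p_t\hat p_{t+1}\cdots\hat p_{t+j}}.$$

Placing the blocks indexed by $(i,j)$ side by side, define

$$H_l=\Big[\sum_{t=1}^{T-d}\omega_t^{lij}\frac{x_{t+j}x_t^\top}{s_t^2}\Big]_{i,j},\quad Y_l=\Big[\sum_{t=1}^{T-d}\omega_t^{lij}\frac{x_{t+j+1}x_t^\top}{s_t^2}\Big]_{i,j},\quad\hat A_l(T)=Y_lH_l^\dagger.\tag{6}$$

The estimator uses neither $K$ nor $M$. It relies on the fact that $\phi_t$ affects $x_{t+j}$ but cannot affect $w_{t+j}$.

Our bounds involve the normalized sample covariance $V_T=\sum_{t=1}^Tx_tx_t^\top/s_t^2$.

**Lemma 1:** On every trajectory,

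$$cN_T\le\operatorname{tr}V_T\le N_T,\qquad N_T\ge\frac1{4M^2}\sum_{t=0}^{T-1}\min\{1,|w_t|^2\}.$$

We say that the disturbance *does not fade* if the last sum is at least a fixed multiple of $T$. In that case $N_T$ has order $T$.

The next lemma is a form of Tropp's matrix martingale inequality [18]. It holds for any filtration.

**Lemma 2:** Let $Z_t$ be symmetric $m\times m$ matrices with $|Z_t|\le1$ and $Z_t$ being $\mathcal F_{t+d+1}$-measurable. Fix $\nu\in(0,1]$ and $\tau>0$. With probability at least $1-(d+1)me^{-\tau}$, for all $T$,

$$\sum_{t=1}^T(Z_t-\mathbb E_tZ_t)\preceq\nu\sum_{t=1}^T\mathbb E_t[Z_t^2]+\frac{(d+1)\tau}{\nu}I.$$

The following lemma takes the place of the small ball condition in [1, 2]. That condition bounds the covariance from below by the noise. Here the covariance is bounded from below by its own images.

**Lemma 3:** There is $C_0=C_0(L,\underline p,d,K,M)$ such that, with probability at least $1-\delta$, for all $T$ the matrix $U=V_T+\Lambda I$ satisfies

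$$BUB^\top\preceq C_0U\qquad\text{for all }B\in\mathcal B_d.\tag{7}$$

We can now state the basic finite-time bound. It holds for any switching that satisfies (2).

**Theorem 1:** Suppose $\Gamma_d\succ0$. Fix $\delta\in(0,1)$ and $N>0$, and let

$$\epsilon_T=\frac{C\,\kappa(V_T)}{\sqrt{\lambda_{\min}(\Gamma_d)}}\left(\sqrt{\frac\Lambda N}+\beta_T\right).\tag{8}$$

With probability at least $1-\delta$, we have $\mathrm{err}(T)\le\epsilon_T$ for every $T$ such that $|V_T|\ge N$ and $\epsilon_T\le1$.

### 3.1. i.i.d. and DTMC cases

In the discrete-time Markov chain (DTMC) case, $p_t(l)=P_{\phi_{t-1}l}$ for an unknown matrix $P$ with entries at least $\underline p$. The initial law is arbitrary. The i.i.d. case is the one where all rows of $P$ are equal. We assume one of these two cases in the rest of Section 3.

Let $T_{ab}$ count the times $1\le t\le T$ with $(\phi_{t-1},\phi_t)=(a,b)$, and let $T_a=\sum_bT_{ab}$. In (6) we use $\hat p_t=T_{\phi_{t-1}\phi_t}/T_{\phi_{t-1}}$.

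**Lemma 4:** If $T\ge C\log(e/\delta)$, then $\beta_T\le C\sqrt{\log(e/\delta)/T}$ with probability at least $1-\delta$. Almost surely, $\beta_T=O(\sqrt{\log\log T/T})$.

The next theorem is our main result.

**Theorem 2:** Fix a system $A=(A_1,\dots,A_L)$ and a delay $d\ge0$.

(a) Suppose $(\mathrm C_d)$ holds. For every $K$ there is a finite $C_A$, depending only on $A,\underline p,d,K$, with the following property. For every $(d,K)$-admissible disturbance, every $T$ and all $\epsilon,\delta\in(0,1)$, the estimator (6) satisfies

$$\mathbb P\Big[N_T\ge C_A\frac{\log(e/\delta)}{\epsilon^2}\ \text{ and }\ \mathrm{err}(T)>\epsilon\Big]\le\delta.$$

(b) Suppose $(\mathrm C_d)$ fails. Then there are a gain $K$ and a matrix $\Delta$ with $|\Delta|=1$ such that the systems $(A_l+\theta\Delta)_l$, $0\le\theta\le1$, all produce the same trajectory under suitable $(d,K)$-admissible disturbances. This holds for every realization of the switching, and $N_T\ge cT$ for all $T$.

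(c) For every $K>0$ and $\epsilon\le c$, there is a system $A'$ with $\max_l|A_l'-A_l|=3\epsilon$, and there are $(d,K)$-admissible disturbances for $A$ and $A'$ with $N_T\ge cT$, such that every estimator has $\mathrm{err}(T)>\epsilon$ with probability at least $\frac14e^{-CT\epsilon^2}$ on one of the two.

Thus the worst-case error either has order $\sqrt{\log(1/\delta)/T}$ for every gain, or stays bounded away from zero for large gains. The next corollary shows that the first case is typical.

**Corollary 1:**

(a) Condition $(\mathrm C_0)$ never holds. If $A_1-A_2$ is invertible and the modes are irreducible, then $(\mathrm C_d)$ holds for all $d\ge1$. This covers all systems outside a proper algebraic subset.

(b) For $d\ge n$, condition $(\mathrm C_d)$ holds if and only if the modes are irreducible and no $b\ne0$ satisfies $A_1b=\dots=A_Lb$. When it fails, the disturbances in Theorem 2(b) can be taken deterministic and bounded.

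Part (b) is therefore also the exact criterion for identification under all bounded, non-fading disturbance sequences fixed in advance.

### 3.2. Dependence on the dimension and the gramian

The adversary may put all of its disturbance into one direction. Excitation must then spread to the other $n-1$ directions through (7). Gaining one direction at a time could cost a factor exponential in $n$. For perturbed systems, we show that the number of excited directions grows geometrically instead.

**Theorem 3:** Let $n\ge2$, $\varsigma\in(0,1]$ and $A_l=A_l^0+\varsigma G_l$. Here the $A_l^0$ are arbitrary with $|A_l^0|\le M$, and the $G_l$ are independent with i.i.d. $\mathcal N(0,1/n)$ entries. There is $C=C(L,\underline p,K,M,\varsigma)$ such that, with probability at least $1-C/n$ over the $G_l$, condition $(\mathrm C_1)$ holds and Theorem 2(a) is valid for $d=1$ with $C_A=n^C$.

The adversary may know the perturbation, and two modes are enough. We have not optimized the exponent.

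When $V_T$ is comparable to $(T/n)I$, the bound (8) is $\sqrt{n/(T\lambda_{\min}(\Gamma_d))}$ up to logarithms. This has the form sought in [1], with the switching gramian in place of the noise gramian. The replacement is necessary.

**Theorem 4:** Let the switching be i.i.d., $\max_l|A_l|\le\rho<1$ and $\lambda=\lambda_{\min}(\Gamma_d)>0$. Constants may also depend on $\rho$. For every $\epsilon\le c$ and $T\ge1$, there is a finite family of systems within distance $12\epsilon$ of $A$, each with a $(d,2)$-admissible disturbance, such that:

(a) If $T\le cn/(\epsilon^2\lambda)$, every estimator has $\mathrm{err}(T)>\epsilon$ with probability at least $1/4$ on some member.

(b) If $T\ge C(n+\log T)\log(en)/(\epsilon^2\lambda)$, the estimator (6) has $\mathrm{err}(T)\le\epsilon$ with probability at least $9/10$ on every member.

### 3.3. Asymptotic Bound

Theorem 1 and Lemma 3 are uniform in $T$, so they also cover disturbances that fade slowly.

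**Corollary 2:** Suppose $(\mathrm C_d)$ holds. Almost surely on the event $\sum_t|w_t|^2=\infty$, we have $N_T\to\infty$ and

$$\mathrm{err}(T)=O\left(\sqrt{\frac{\log\log N_T}{N_T}}\right).$$

Our results do not cover chains with forbidden transitions, which [1] allows. Classifying the identifiable systems for such chains remains open.

## 4. EXAMPLES

The first example shows that LS cannot be used in place of (6). Let $n=1$, $A_1=1/2$ and $A_2=-1/2$, with fair i.i.d. switching. Let $w$ be bounded, stationary, ergodic and independent of the switching, with $\mathbb E[w_t^2]=1$ and $\mathbb E[w_tw_{t-1}]=r$. Since $\mathbb E[A_{\phi_t}]=0$, the stationary state has $\mathbb E[x_t^2]=4/3$ and $\mathbb E[x_tw_t]=r$. By the ergodic theorem, the LS estimate of $A_l$ converges to $A_l+3r/4$. For $r>2/3$, LS therefore reports an unstable first mode. Condition $(\mathrm C_1)$ holds, so (6) converges to the true values.

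The second example shows that the required delay can be as large as $n$. Let $A_l=A_0+bk_l^\top$, where the vectors $k_l$ sum to zero and span $\mathbb R^n$. Then $\Gamma_d$ is a positive multiple of the $d$-step controllability gramian of $(A_0,b)$. Every nonzero invariant subspace of $\mathcal B_d$ contains $b,A_0b,\dots,A_0^db$. Hence $(\mathrm C_d)$ holds exactly when $(A_0,b)$ is controllable and $d\ge n$.

## APPENDIX

Put $y_t=x_t/s_t$ and $u_t=D_{\phi_t}x_t$. Then $|y_t|\le1$ and $x_{t+1}=\bar Ax_t+u_t+w_t$. For $t<0$, set $x_t=u_t=w_t=0$ and $s_t=1$. From (3) and $|x_{t+1}|\le(M+K)s_t$, we have

$$s_{t+1}^2=\tfrac12(1+s_t^2)+|x_{t+1}|^2,\qquad\tfrac12s_t^2\le s_{t+1}^2\le Cs_t^2.\tag{9}$$

**Proof of Lemma 1:** The bound $\operatorname{tr}V_T\le N_T$ follows from $|y_t|^2\le\min\{1,|x_t|^2\}$.

Let $q_t=1-s_t^{-2}$, so that $q_t\ge\frac12\min\{1,|x_t|^2\}$. By (9),

$$s_{t+1}^2/s_t^2=1-q_t/2+|x_{t+1}|^2/s_t^2\le\exp\big(-q_t/2+C|y_{t+1}|^2\big).$$

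Multiply over $0\le t<T$ and use $s_T\ge s_0=1$. This gives $\sum_{t<T}q_t\le C\operatorname{tr}V_T$. Also $q_T\le q_{T-1}+|y_T|^2$ by (9). Hence $N_T\le C\operatorname{tr}V_T$.

For the last claim, sum the inequality

$$\min\{1,|w_t|^2\}\le2\min\{1,|x_{t+1}|^2\}+2M^2\min\{1,|x_t|^2\}.\qquad\blacksquare$$

**Proof of Lemma 2:** Restrict $t$ to one residue class modulo $d+1$. Each $Z_t$ is then measurable at the next index of the class. As shown in [18], Lieb's concavity theorem implies that

$$\operatorname{tr}\exp\sum_t\big(\nu Z_t-\log\mathbb E_te^{\nu Z_t}\big)$$

is a nonnegative supermartingale that starts at $m$. By Ville's inequality, the exponent is $\preceq\tau I$ at all times with probability at least $1-me^{-\tau}$. Moreover,

$$\log\mathbb E_te^{\nu Z_t}\preceq\mathbb E_te^{\nu Z_t}-I\preceq\nu\mathbb E_tZ_t+\nu^2\mathbb E_t[Z_t^2].$$

Divide by $\nu$ and add the bounds for the $d+1$ classes. ■

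**Proof of Lemma 3:** Let $\Sigma_t=s_t^{-2}\sum_{k=0}^{d+1}x_{t+k}x_{t+k}^\top$. By (9),

$$|\Sigma_t|\le C,\qquad\sum_{t=1}^T\Sigma_t\preceq C(V_T+I).\tag{10}$$

Apply Lemma 2 to $Z_t=-\Sigma_t/C$ with $\nu=1/2$, noting that $Z_t^2\preceq\Sigma_t/C$. With probability at least $1-\delta/2$, for all $T$,

$$\sum_{t=1}^T\mathbb E_t\Sigma_t\preceq2\sum_{t=1}^T\Sigma_t+C\Lambda I\preceq C(V_T+\Lambda I).\tag{11}$$

Fix $0\le j\le d$. For a word $v=(v_0,\dots,v_j)\in\mathcal M^{j+1}$, let $x_t[v]$ be the state reached from $x_t$ using the modes $v$ and the disturbances $w_t,\dots,w_{t+j}$. Because of the delay, $x_t[v]$ is $\mathcal F_t$-measurable. It equals $A_{v_j}\cdots A_{v_0}x_t$ plus terms that do not depend on $v_0$. Therefore

$$L^{-j}\sum_{v\in\mathcal M^{j+1}}\big(\mathbb 1\{v_0=i\}-1/L\big)\,x_t[v]=\bar A^jD_ix_t.\tag{12}$$

Given $\mathcal F_t$, each word occurs as $(\phi_t,\dots,\phi_{t+j})$ with probability at least $\underline p^{\,j+1}$, and then $x_{t+j+1}=x_t[v]$. For $B=\bar A^jD_i$, the Cauchy–Schwarz inequality and (12) give

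$$By_ty_t^\top B^\top\preceq Cs_t^{-2}\sum_vx_t[v]x_t[v]^\top\preceq C\,\mathbb E_t\Sigma_t.$$

Sum over $t$, use (11), and add $\Lambda BB^\top\preceq C\Lambda I$. ■

**Proof of Theorem 1:** We have $\lambda_{\min}(\Gamma_d)\le C$ and $\kappa(V_T)\ge1$. Taking the constant in (8) large, we may therefore assume that $\nu:=\sqrt{\Lambda/N}\le1$ and $\beta_T\le1$.

Fix $l,i,j$. Let $\omega_t^\circ$ be $\omega_t^{lij}$ with each $\hat p_r$ replaced by $p_r(\phi_r)$. For every word $v$, the tower property gives

$$\mathbb E_t\left[\frac{\mathbb 1\{(\phi_t,\dots,\phi_{t+j})=v\}}{p_t(\phi_t)\cdots p_{t+j}(\phi_{t+j})}\right]=1.$$

Hence $\mathbb E_t\omega_t^\circ=0$. Since $w_{t+j}$ is $\mathcal F_t$-measurable, also $\mathbb E_t[\omega_t^\circ w_{t+j}]=0$. Using (12) for words of length $j$, and then (1) on the event $\phi_{t+j}=l$, we obtain

$$\mathbb E_t[\omega_t^\circ x_{t+j}]=\bar A^{j-1}D_ix_t,\qquad\mathbb E_t[\omega_t^\circ x_{t+j+1}]=A_l\bar A^{j-1}D_ix_t.\tag{13}$$

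For $k\in\{j,j+1\}$, let $X_t=\omega_t^\circ x_{t+k}x_t^\top/s_t^2$. This matrix is $\mathcal F_{t+d+1}$-measurable, and both $X_tX_t^\top$ and $X_t^\top X_t$ are $\preceq C\Sigma_t$. Apply Lemma 2 to

$$Z_t=\frac1C\begin{pmatrix}0&X_t\\X_t^\top&0\end{pmatrix},$$

use (11), and take a union bound over $l,i,j,k$. With probability at least $1-\delta$, for all $T$ with $|V_T|\ge N$,

$$\Big|\sum_{t=1}^{T-d}(X_t-\mathbb E_tX_t)\Big|\le C\big(\nu|V_T|+\Lambda/\nu\big)\le C\nu|V_T|.$$

Next, $|\omega_t^{lij}-\omega_t^\circ|\le C\beta_T$. By Cauchy–Schwarz and (10), replacing $\omega_t^\circ$ by $\omega_t^{lij}$ changes $\sum_tX_t$ by at most $C\beta_T|V_T|$. Replacing $V_{T-d}$ by $V_T$ changes it by at most $C\le C\nu|V_T|$. With $G=[\bar A^{j-1}D_iV_T]_{i,j}$, equation (13) now gives

$$|H_l-G|+|Y_l-A_lG|\le C(\nu+\beta_T)|V_T|.$$

We have $GG^\top\succeq\lambda_{\min}(V_T)^2\,\Gamma_d$. So if $\epsilon_T\le1$, then $H_l$ has full row rank and

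$$|H_l^\dagger|\le\frac2{\lambda_{\min}(V_T)\sqrt{\lambda_{\min}(\Gamma_d)}}.$$

The identity $\hat A_l-A_l=(Y_l-A_lH_l)H_l^\dagger$ completes the proof. ■

**Proof of Lemma 4:** The processes $T_{ab}-P_{ab}T_a$ and $\sum_{t=1}^T(\mathbb 1\{\phi_t=a\}-p_t(a))$ are martingales in $T$ with increments bounded by one. By the maximal Azuma inequality, with probability at least $1-\delta$ they are all at most $C\sqrt{T\log(e/\delta)}$ in absolute value up to time $T$. For $T\ge C\log(e/\delta)$, this gives $T_a\ge\underline pT/2$ and

$$|T_{ab}/T_a-P_{ab}|\le C\sqrt{\log(e/\delta)/T}\le\underline p/2.$$

The first claim follows. For the second, use the same maximal bound with $T=2^k$ and $\delta=k^{-2}$, and apply the Borel–Cantelli lemma. ■

**Proof of Theorem 2:**

*(a)* Let $\kappa_0$ be the supremum of $\kappa(U)$ over all $U\succ0$ that satisfy (7). We claim that $\kappa_0<\infty$. Otherwise, normalizing $|U|=1$ and passing to a limit gives a nonzero singular $U\succeq0$ that satisfies (7). Then (7) implies $B\operatorname{range}(U)\subseteq\operatorname{range}(U)$ for all $B\in\mathcal B_d$, which contradicts irreducibility.

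On the event of Lemma 3, $\lambda_{\min}(V_T)\ge|V_T|/\kappa_0-\Lambda$. Hence

$$|V_T|\ge2\kappa_0\Lambda\quad\Longrightarrow\quad\kappa(V_T)\le2\kappa_0.\tag{14}$$

Apply Lemma 3, Lemma 4 and Theorem 1, each with $\delta/3$, and take

$$N=\frac{C\kappa_0^2\Lambda}{\epsilon^2\lambda_{\min}(\Gamma_d)}$$

with $C$ large. By Lemma 1, $N_T\ge CnN$ implies $T\ge|V_T|\ge N$. Then (14) applies and $\beta_T\le C\sqrt{\Lambda/N}$, so $\epsilon_T\le\epsilon$. This proves (a) with

$$C_A=\frac{Cn\log(en)\,\kappa_0^2}{\lambda_{\min}(\Gamma_d)}.\tag{15}$$

*(b)* Suppose first that $h^\top\Gamma_dh=0$ for a unit vector $h$. Drive the system with $w_t=h$ for $t\ge0$. In the expansion

$$x_t=\bar A^dx_{t-d}+\sum_{j=0}^{d-1}\bar A^j(u_{t-1-j}+w_{t-1-j}),\tag{16}$$

the terms $\bar A^ju_{t-1-j}$ are orthogonal to $h$. So $h^\top x_t$ is $\mathcal F_{t-d}$-measurable. Take $\Delta=hh^\top$. The disturbance $h-\theta\Delta x_t$ is $(d,2)$-admissible, and it makes $(A_l+\theta\Delta)_l$ produce the same trajectory. Lemma 1 gives $N_T\ge cT$.

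Suppose instead that $\mathcal B_d$ has a nonzero proper invariant subspace $S$. Choose unit vectors $b\in S$ and $h\perp S$. Set $w_0=b$ and

$$w_t=b-\bar Ab-\bar A^{d+1}u_{t-d-1}\qquad(t\ge1).$$

The vector $u_{t-d-1}$ is $\mathcal F_{t-d}$-measurable, and $|x_{t-d-1}|\le2^{(d+1)/2}s_t$. So $w$ is $(d,K)$-admissible for some $K=K(d,M)$. Induction gives

$$x_{t+1}=b+\sum_{j=0}^d\bar A^jD_{\phi_{t-j}}x_{t-j}\in S\qquad(t\ge0).$$

Thus $\Delta=hh^\top$ annihilates the trajectory, and the same disturbance works for all $\theta$. The last identity also shows that one of $x_{t-d},\dots,x_{t+1}$ has norm at least $c$. Summing over $0\le t<T$ gives $N_T\ge cT$.

*(c)* Fix a unit vector $h$ and let $A_l'=A_l+3\epsilon hh^\top$. Let $\zeta_t$ be i.i.d. with density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$, drawn at time zero independently of the switching. For both systems use the rule

$$w_t=k\,s_{t-d}(2+\zeta_t)h,\qquad k=2^{-d/2}K/3.$$

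It is admissible by (9). Since $|w_t|\ge k$, Lemma 1 gives $N_T\ge cT$.

Given the observed past and $\phi_t$, the next state under either system is

$$A_{\phi_t}x_t+k\,s_{t-d}(2+\zeta_t+a_t)h.$$

Here $a_t=0$ for $A$, and $a_t=3\epsilon h^\top x_t/(ks_{t-d})$ for $A'$. By (9), $|a_t|\le C\epsilon$. The conditional Hellinger affinity is therefore

$$\int\sqrt{f(z)f(z-a_t)}\,dz\ge1-\tfrac12a_t^2\int\big((\sqrt f)'\big)^2\ge1-C\epsilon^2.$$

The switching has the same conditional law under both systems. Integrating backward in time, the laws of the data have affinity $\alpha\ge e^{-CT\epsilon^2}$. By Le Cam's inequality, the two error probabilities of any test sum to at least $\alpha^2/2$. An estimate with error at most $\epsilon$ determines which system is present, so the claim follows. ■

**Proof of Corollary 1:**

*(a)* Condition $(\mathrm C_0)$ fails because $\Gamma_0=0$. Let $D=A_1-A_2=D_1-D_2$ be invertible and let $d\ge1$. Then

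$$\Gamma_d\succeq D_1D_1^\top+D_2D_2^\top\succeq\tfrac12DD^\top\succ0.\tag{17}$$

If $S$ is invariant under $\mathcal B_d$, then $DS=S$, and so $\bar AS=\bar ADS\subseteq S$. Thus $S$ is invariant under every $A_l=\bar A+D_l$, and it must be trivial.

For genericity, consider the pairs $(A_1,A_2)$ whose products span $\mathbb R^{n\times n}$. They are irreducible and form a Zariski open set. The set is nonempty, as it contains a diagonal matrix with distinct entries paired with a cyclic shift. Intersect it with the set where $\det D\ne0$.

*(b)* Suppose the modes are irreducible and $\bigcap_i\ker D_i=\{0\}$. For a subspace $S\ne\{0\}$, let $S'=\sum_{j<n}\sum_i\bar A^jD_iS$, which is nonzero. If $S$ is invariant under $\mathcal B_d$, then $S'\subseteq S$, and so $D_iS'\subseteq D_iS\subseteq S'$. By the Cayley–Hamilton theorem, $\bar AS'\subseteq S'$. Hence $S'=\mathbb R^n$, and $\mathcal B_d$ is irreducible. Taking $S=\mathbb R^n$ gives $\Gamma_d\succ0$.

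Conversely, a nonzero proper invariant subspace $S$ of the modes is invariant under $\mathcal B_d$. In this case take $w_t=b$ and $\Delta=hh^\top$, with unit vectors $b\in S$ and $h\perp S$.

Finally, suppose a unit vector $b$ has $D_ib=0$ for all $i$. Then $\mathcal B_d$ is reducible if $n\ge2$, and $\Gamma_d=0$ if $n=1$. Take $\Delta=bb^\top$, $w_0=b$ and $w_t=b-\bar Ab-\theta b$ for $t\ge1$. Then $x_t=b$ for all $t\ge1$ and all $\theta$. ■

The proof of Theorem 3 uses the following expansion property.

**Lemma 5:** Let $n\ge2$, $R\ge1$ and $\varsigma\in(0,1]$. Let $D,J$ be independent $n\times n$ Gaussian matrices with arbitrary means. Suppose each has independent entries with a common variance of at least $\varsigma^2/n$. There is $\gamma=\gamma(R,\varsigma)>0$ such that the following holds with probability at least $1-2e^{-n}$. If $|D|,|J|\le R$, then

$$\max\{|QD\Pi|,\,|QDJ\Pi|\}>\gamma$$

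for all $1\le a\le n/2$ and all projections $\Pi,Q$ of ranks $a$ and $n-a-\lfloor a/12\rfloor$ with $\Pi Q=0$.

**Proof of Lemma 5:** In this proof, constants depend only on $R$ and $\varsigma$. We use two facts.

First, for $\varepsilon\in(0,1]$, the rank-$k$ projections have an $\varepsilon$-net in operator norm of size at most $(C/\varepsilon)^{k(n-k)}$, with $C$ absolute [19].

Second, for fixed projections $\Pi,Q$ of ranks $a$ and $r\ge n/5$,

$$\mathbb P[|QD\Pi|\le\varepsilon]\le(4\varepsilon/\varsigma)^{ar},\tag{18}$$

and likewise for $J$. Indeed, in orthonormal bases, $QD\Pi$ is an $r\times a$ matrix with density at most $(n/(2\pi\varsigma^2))^{ar/2}$. The event lies in the Frobenius ball of radius $\varepsilon\sqrt a$, whose volume is at most $(2\pi e\varepsilon^2/r)^{ar/2}$.

Call $D$ *good* if at most $\lfloor n/4\rfloor$ of its singular values are below $\mu$. Let $k=\lfloor n/4\rfloor+1$. If $|D|\le R$ and $D$ is not good, then some $\Pi$ in a $\mu$-net of rank-$k$ projections has $|D\Pi|\le(1+R)\mu$. By (18) with $Q=I$, this has probability at most

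$$(C/\mu)^{k(n-k)}(C\mu)^{kn}\le(C^2\mu^{1/4})^{kn}.$$

Fix $\mu=\mu(R,\varsigma)$ so small that this is at most $e^{-n}$.

Now fix $a$. Put $g=\lfloor a/12\rfloor$ and $b=n-a-g\ge11n/24$. A pair $(\Pi,Q)$ is determined by $\Pi$ and the rank-$g$ projection $I-\Pi-Q$. The set of such pairs therefore has a $\gamma$-net, made of such pairs, of size at most $(C/\gamma)^{1.27ab}$, because

$$a(n-a)+g(n-g)=ab+g(2a+b)\le1.27ab.$$

If $|D|,|J|\le R$ and some pair violates the conclusion, then both norms are at most $3R^2\gamma$ at some point of the net.

Fix a net point. By (18), the event $|QD\Pi|\le3R^2\gamma$ has probability at most $(C\gamma)^{ab}$. Condition on a good $D$ in this event. The range of $Q$ contains a subspace $S$ of dimension

$$r=b-\lfloor n/4\rfloor\ge5b/11\ge n/5$$

on which $|D^\top v|\ge\mu|v|$. Let $Q'$ be the projection onto $D^\top S$. Then $|QDJ\Pi|\le3R^2\gamma$ implies $|Q'J\Pi|\le3R^2\gamma/\mu$. By independence and (18), this has conditional probability at most $(C\gamma)^{ar}$.

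For small $\gamma$, the union bound over the net is thus at most

$$(C/\gamma)^{1.27ab}(C\gamma)^{1.45ab}\le(C^3\gamma^{0.18})^{ab}\le e^{-2n}.$$

Sum over $a$ and add the probability that $|D|\le R$ and $D$ is not good. ■

**Proof of Theorem 3:** Constants may now depend on $\varsigma$. The matrices $D=A_1-A_2$ and $J=\bar A$ are independent Gaussian matrices, with entry variances $2\varsigma^2/n$ and $\varsigma^2/(Ln)$.

By [20], an $n\times n$ matrix with independent Gaussian entries of variance $\sigma^2$ and arbitrary means has an inverse of norm at least $z$ with probability at most $2.35\sqrt n/(z\sigma)$. Also $\mathbb P[|G_l|>3]\le e^{-n/2}$. So with probability at least $1-C/n$, all of the following hold:

- $\max_l|A_l|\le M+3$ and $|D^{-1}|\le n^2$.
- The conclusion of Lemma 5, with $R=2M+6$ and $\varsigma/\sqrt L$ in place of $\varsigma$, holds for both $(D,J)$ and $(D^\top,J^\top)$.

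Let $m=\lfloor n/2\rfloor+1$. We claim that if $W\succ0$ satisfies $BWB^\top\preceq4C_0W$ for $B\in\{D,DJ\}$, then

$$\lambda_m(W)\ge n^{-C}\lambda_1(W).\tag{19}$$

Take $a\le n/2$ and put $a^+=a+\lfloor a/12\rfloor+1$. Let $\Pi$ project onto the eigenvectors of $W$ with indices $1,\dots,a$, and let $Q$ project onto those with indices $a^+,\dots,n$. Then

$$\lambda_a(W)\,|QB\Pi|^2\le|QBWB^\top Q|\le4C_0\lambda_{a^+}(W).$$

Lemma 5 gives $\lambda_{a^+}(W)\ge c\lambda_a(W)$. Since $a^+\ge13a/12$, the iteration that starts at $a=1$ passes $n/2$ within $C\log n$ steps. This proves (19). The same argument applies to $\{D^\top,D^\top J^\top\}$.

Now let $U\succ0$ satisfy (7) with $d=1$. Then $BUB^\top\preceq4C_0U$ for $B\in\{D,JD\}$. Conjugating these two inequalities by $D$ shows that (19) applies to $W=DUD^\top$. Since $|D|\,|D^{-1}|\le Cn^2$, we get

$$\lambda_m(U)\ge n^{-C}\lambda_1(U).$$

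The inequality $BUB^\top\preceq4C_0U$ is equivalent to $B^\top U^{-1}B\preceq4C_0U^{-1}$, as both say that $|U^{-1/2}BU^{1/2}|^2\le4C_0$. So the transposed version of (19) applies to $U^{-1}$, and

$$\lambda_n(U)\ge n^{-C}\lambda_{n+1-m}(U)\ge n^{-C}\lambda_m(U).$$

Hence $\kappa_0\le n^C$.

By Corollary 1(a), $(\mathrm C_1)$ holds almost surely. By (17), $\lambda_{\min}(\Gamma_1)\ge n^{-4}/2$. Substituting in (15) gives $C_A\le n^C$. ■

**Proof of Theorem 4:**

*Construction.* Choose a unit vector $h$ with $h^\top\Gamma_dh=\lambda$. By a volume argument, the ball of radius $12\epsilon$ in $\mathbb R^n$ contains at least $4^n$ points $\theta$ at mutual distances of at least $3\epsilon$. For each of them, consider the system $(A_l+\theta h^\top)_l$. It has the same matrices $D_i$, and its mean is $\bar A_\theta=\bar A+\theta h^\top$.

Let $R_\theta=[\bar A_\theta^jD_i]_{j<d,\,i}$, so that the switching gramian of this system is $R_\theta R_\theta^\top$. The identity

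$$\bar A_\theta^j-\bar A^j=\sum_{r<j}\bar A_\theta^{j-1-r}\theta h^\top\bar A^r$$

gives $|R_\theta-R_0|\le C\epsilon\sqrt\lambda$. For $\epsilon\le c$, it follows that

$$\lambda_{\min}(R_\theta R_\theta^\top)\ge\lambda/4,\qquad|h^\top R_\theta|\le2\sqrt\lambda.\tag{20}$$

Let $\eta_t\sim\mathcal N(0,\sigma^2I)$ be i.i.d., drawn at time zero independently of the switching. Take $\sigma^{-2}=C(n+\log T)$, so that $\max_{t\le T}|\eta_t|\le1$ with probability at least $0.99$. Put $\tilde\eta_t=\eta_t\mathbb 1\{|\eta_t|\le1\}$. This vector has mean zero and covariance between $\sigma^2I/2$ and $\sigma^2I$. Define

$$g_t=h^\top\sum_{j<d}\bar A_\theta^ju_{t-1-j},\qquad w_t=\tilde\eta_t-\theta\,(h^\top x_t-g_t).$$

By (16) for the perturbed system and induction, $h^\top x_t-g_t$ is $\mathcal F_{t-d}$-measurable. Also $|w_t|\le1+C\epsilon s_t\le2s_t$. So $w$ is $(d,2)$-admissible, and the observed states obey

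$$x_{t+1}=A_{\phi_t}x_t+\theta g_t+\tilde\eta_t.\tag{21}$$

*(a)* Replace $\tilde\eta_t$ by $\eta_t$ in (21). This changes the law of the data by at most $0.01$ in total variation. Let $\chi=\max_{t\le T+1}|\mathbb E[x_tx_t^\top]|^{1/2}$.

Since $\phi_t$ is independent of $x_t$, (20) gives $(\mathbb E[g_t^2])^{1/2}\le2d\sqrt\lambda\,\chi$. Then (21) gives $\chi\le(\rho+C\epsilon)\chi+\sigma$, so $\chi\le C\sigma$. The Kullback–Leibler divergence of the law for $\theta$ from the law for $\theta=0$ is

$$\frac{|\theta|^2}{2\sigma^2}\sum_{t=1}^T\mathbb E[g_t^2]\le C\epsilon^2\lambda T.$$

By Fano's inequality, any rule for recovering $\theta$ fails, for some $\theta$, with probability at least

$$1-\frac{C\epsilon^2\lambda T+\log2}{n\log4}\ge\frac13.$$

An estimate with error at most $\epsilon$ recovers $\theta$. Subtracting $0.01$ proves (a).

*(b)* By (21) and $\rho+C\epsilon<1$, we have $|x_t|\le C$. Hence $cU\preceq V_T\preceq U$, where $U=\sum_{t=1}^Tx_tx_t^\top$. Let $\mathcal G_t$ be generated by $(\phi_r,\tilde\eta_r)_{r<t}$, and let $\bar U=\sum_{t=1}^T\mathbb E[x_tx_t^\top\mid\mathcal G_{t-1}]$.

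On every path, $\sum_{t\le T}g_t^2\le C|U|$. Together with (21) and i.i.d. switching, this gives

$$\bar U\succeq\tfrac12T\sigma^2I,\qquad|\bar U|\le(\rho+C\epsilon)^2|U|+T\sigma^2.$$

Fix $\nu=\nu(\rho)\le1/2$ such that $(1+\nu)(\rho+C\epsilon)^2\le1-c$ for all $\epsilon\le c$. Apply Lemma 2 with $d=0$, the filtration $(\mathcal G_{t-1})$, and $Z_t=\pm x_tx_t^\top/C$. With probability at least $0.99$,

$$(1-\nu)\bar U-C\log(en)I\preceq U\preceq(1+\nu)\bar U+C\log(en)I.$$

The assumption on $T$ makes $T\sigma^2$ a large multiple of $\log(en)$. Therefore $cT\sigma^2I\preceq V_T\preceq CT\sigma^2I$. Now apply Theorem 1 with $N=cT\sigma^2$ and Lemma 4, both with $\delta=0.01$, and use (20). ■

**Proof of Corollary 2:** If $\sum_t|w_t|^2=\infty$, then $N_T\to\infty$ by Lemma 1. The same lemma gives $cN_T/n\le|V_T|\le N_T\le T$.

Apply Theorem 1 and Lemma 3 with $N=2^k$ and $\delta=k^{-2}$. By the Borel–Cantelli lemma, almost surely their conclusions hold for all large $k$. For large $T$, choose $k$ with $2^k\le|V_T|<2^{k+1}$. By (14), $\kappa(V_T)\le2\kappa_0$. Then (8) and Lemma 4 give

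$$\mathrm{err}(T)=O\Big(\sqrt{2^{-k}\log k}+\sqrt{\log\log T/T}\Big)=O\Big(\sqrt{\log\log N_T/N_T}\Big).\qquad\blacksquare$$
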